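# False Discovery Rate Control and Structure Recovery for High Dimensional Gaussian Graphical Models with Arbitrary Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study edge selection with false discovery rate (FDR) control in a Gaussian graphical model that changes at unknown times. Liu, Zhang and Liu (2021) left this problem open in a model with one change point. We solve it for any number of changes, of any size. Our procedure controls the FDR over edge–time pairs in finite samples under a known eigenvalue bound alone, so each of the $T$ observations may have its own, possibly dense, $p\times p$ precision matrix. We also determine the cost of this guarantee. Suppose validity is required whenever changes are at least $m\ge1$ steps apart. A constant graph of bounded degree with $R$ edges can then be recovered from partial correlations of order
$$\sqrt{\log p/T}+(RTm)^{-1/4}+\sqrt{p/(RTm)},$$
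and none of the three terms can be improved. When the first term dominates, we attain the sharp constant of an oracle that knows the change points. For graphs with order $p$ edges, oracle recovery therefore needs no assumption on the changes when $T\ll p\log^2p$. When $T\gg p\log^2p$, no procedure with this validity can make discoveries at the oracle signal level.

**Keywords:** Change points, False discovery rate, Gaussian graphical models, Minimax lower bounds, Phase transition

## 1. Introduction

A Gaussian graphical model (GGM) attaches a network to a random vector $X\sim N(0,\Omega^{-1})$ in $\mathbb R^p$. Nodes $a$ and $b$ are joined when $\omega_{ab}\ne0$, that is, when the two variables are dependent given all the others. For independent and identically distributed (i.i.d.) data, sparse networks can be estimated when $p$ exceeds the sample size (Meinshausen and Bühlmann, 2006; Cai et al., 2011). Their edges can also be selected with control of the false discovery rate (Liu, 2013; Li and Maathuis, 2021).

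For data collected over time, the network may change. Pooling across a change can create false edges, whereas a short stretch of data gives little power. We consider independent observations
$$X^t\sim N(0,\Omega_t^{-1}),\qquad t=1,\dots,T,\tag{1}$$
and write $E_t$ for the edge set of $\Omega_t$. A procedure reports edge sets $\hat E_1,\dots,\hat E_T$. Its false discovery proportion and number of true positives are
$$\mathrm{FDP}=\frac{\sum_t|\hat E_t\setminus E_t|}{\sum_t|\hat E_t|},\qquad \mathrm{TP}=\sum_t|\hat E_t\cap E_t|,\tag{2}$$
with $0/0=0$, and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. We have two objectives: (1) to control the FDR without knowing whether, when or by how much the network changes; (2) to decide when this is possible with the power of an oracle that knows the change points.

Most work on abruptly changing GGMs concerns estimation of the change points and the graphs (Kolar and Xing, 2012; Bybee and Atchadé, 2018; Xu et al., 2019) or inference on a change location (Kaul et al., 2020). The closest work is Liu, Zhang and Liu (2021), who allow at most one change and bound the number of false edges. Their analysis assumes lower bounds on the jump and on every nonzero coefficient, and $o(\sqrt{T/\log(pT)})$ edges in total. They state FDR control for GGMs with change points as an open question.

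Other inferential results either restrict the variation or concern different hypotheses. Lu et al. (2018) test edges when the precision matrix varies smoothly. Li, Bai and Wu (2025) control the FDR asymptotically for correlations of locally stationary series. Li, Cai and Li (2023) borrow information from auxiliary samples with known labels, and their test statistics have the noise level of the target sample. Davis and Walther (2026) control false discoveries of change points, and Peng et al. (2026) control false discoveries of changed coordinates.

In this paper, we give a procedure that controls the FDR in finite samples for every well-conditioned sequence $(\Omega_t)$. It does not estimate the change points. A known minimum spacing $m$ between changes, or a known degree bound, can improve its power, but neither is required.

To describe its power, suppose that the graph happens to be constant, with bounded degree and $R$ edges. The procedure finds almost all of them once their partial correlations exceed
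$$\max\Big\{(1+\eta)\sqrt{\frac{2\log(p^2/R)}{T}},\ \ \frac{C}{(RTm)^{1/4}},\ \ C\sqrt{\frac{p}{RTm}}\Big\},\tag{3}$$
where $\eta>0$ can be arbitrarily small. A corresponding bound holds on each constant stretch of a changing sequence. The first term is the oracle threshold, including its constant. The second is the cost of excluding edges that switch on and off. The third is the cost of excluding dependence produced by common neighbors that change over time. We prove that both costs are unavoidable.

High dimension helps here. With $m=1$, there is only one observation from each distribution, so almost nothing can be said about a given weak edge at a given time. But the FDP is an average over $RT$ edge–time pairs. We bound it by a quadratic functional of the covariance matrices that has an unbiased estimator from a single observation per matrix.

Several ingredients are known. We use sample splitting as in Wasserman and Roeder (2009), the debiased estimator of Janková and van de Geer (2015), and a step-up rule of the type studied by Benjamini and Hochberg (1995) and Abramovich et al. (2006). Checking an estimate through its squared error comes from honest confidence sets (Li, 1989; Robins and van der Vaart, 2006). The test combines covariance U-statistics (Cai and Ma, 2013), moment tests for heterogeneity (Chesher, 1984) and multiscale calibration (Dümbgen and Spokoiny, 2001). The lower bounds use the mixture method (Ingster and Suslina, 2003), and hidden common neighbors appear in Ren et al. (2015). To our knowledge, FDR control under arbitrary changes at oracle power, and the threshold (3), are new.

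Section 2 describes the procedure. Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the appendix.

## 2. Methodology

For each time window, we form candidate edge sets from the surrounding data (Section 2.2) and test them on the window itself (Section 2.3). Section 2.4 combines the sets that pass.

### 2.1 Notations

We write $|\cdot|$ for cardinality and for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The Euclidean norm of the $j\wedge p$ largest entries of $v$ in absolute value is $|v|_{(j)}$. The standard basis vectors are $\mathbf e_a$. The partial correlation of a pair $ab$ is $\rho_{ab}=-\omega_{ab}/\sqrt{\omega_{aa}\omega_{bb}}$. The degree of a graph means its maximum degree. Throughout, $p\ge3$.

The inputs are a level $q\in(0,1/20]$, an eigenvalue bound $M\ge2$, a spacing $m\in\{1,\dots,T\}$ and a degree bound $d\in\{1,\dots,p-1\}$. Let $\mathcal M$ be the set of symmetric matrices with eigenvalues in $[1/M,M]$. The constants $A_0$ and $A$ below are sufficiently large and depend only on $(M,q)$.

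For $1\le w\le T$ and $\nu\ge1$, put $L_w=\log(eT/w)$ and
$$h_w=\sqrt{\frac{L_w}{mw}}+\frac{L_w^4}{w},\qquad 
\vartheta_w(\nu)=\frac{h_w^{1/2}}{\nu^{1/4}}+\min\Big\{h_w\sqrt{\frac p\nu},\ \frac{d\log(pT)}{m\wedge w}\Big\}.\tag{4}$$
For $\nu<1$, set $\vartheta_w(\nu)=\vartheta_w(1)$. Finally, let $z_r=\sqrt{2\log(p^2/r)}$.

### 2.2 Candidate edge sets

A *window* is a set $J=\{(i-1)w+1,\dots,iw\}\subset\{1,\dots,T\}$ with $w\in\{1,2,4,\dots\}$. A *span* of $J$ is an interval $I\supset J$ that is a union of windows of the same length $w$ and satisfies $n:=|I\setminus J|\ge A^2$. In particular, $n\ge w$.

Fix $(J,I)$. Divide $I\setminus J$ in time order into four parts, of sizes $n_1=n_3=n_4=\lceil qn\rceil$ and $n_2=n-3\lceil qn\rceil$. Let $\hat\Sigma_i$ be the average of $X^t(X^t)^\top$ over part $i$.

The first part gives a pilot estimate. Following Cai et al. (2011), let
$$\tilde u_a\in\arg\min\{|u|_1:\ |\hat\Sigma_1u-\mathbf e_a|_\infty\le A_0\sqrt{\log p/n}\},$$
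with $\tilde u_a=0$ if the constraint is infeasible. Then take
$$U=(u_1,\dots,u_p)\in\arg\min_{V\in\mathcal M}\max_a|V\mathbf e_a-\tilde u_a|.\tag{5}$$

The second part screens the pairs $a<b$. Define
$$Z_{ab}=\sqrt{n_2}\,(2U-U\hat\Sigma_2U)_{ab}/\sqrt{U_{aa}U_{bb}},\qquad G_r=\{ab:|Z_{ab}|\ge(1+2q)z_r\}.\tag{6}$$
Let $G=G_{\hat r}$, where $\hat r$ is the largest power of two $r\le p^{3/2}$ with $|G_r|\ge r$. If there is none, let $G=\emptyset$.

The third part gives the estimate $\tilde\Omega=2U-U\hat\Sigma_3U$. For a nonempty $S\subset G$, let
$$\theta(S)=1\wedge\min_{ab\in S}|\tilde\Omega_{ab}|,\qquad \nu(S)=|S|/\operatorname{degree}(S).$$
Call $S$ *admissible* if
$$\theta(S)\ge A\Big\{\sqrt{\log(e|G|/|S|)/n}+\vartheta_w(\nu(S))\Big\}.\tag{7}$$
The *candidate* of $(J,I)$ is an admissible set of largest size, if one exists. Ties are always broken by a fixed rule.

### 2.3 Testing a candidate

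Let $S$ be the candidate, and write $s=|S|$, $\theta=\theta(S)$ and $\nu=\nu(S)$. Let $D$ be the diagonal matrix of node degrees in $S$. For any $\Omega=\Sigma^{-1}$, put $r_a=\Sigma u_a-\mathbf e_a$. Expanding $r_a^\top\Omega r_b$ gives
$$\omega_{ab}=\tilde\Omega_{ab}-u_a^\top(\Sigma-\hat\Sigma_3)u_b+r_a^\top\Omega r_b.\tag{8}$$
A candidate edge can thus be absent only if one of the last two terms is large. We monitor these terms through
$$\phi_1(x)=\frac{2}{\theta\sqrt s}\big(u_a^\top(xx^\top-\hat\Sigma_3)u_b\big)_{ab\in S},\qquad 
\phi_2(x)=\sqrt{\frac{M}{\theta s}}\operatorname{vec}\{D^{1/2}(Uxx^\top-I_p)\}.$$
Lemma 9 shows that, for $X\sim N(0,\Sigma)$ with $\Sigma\in\mathcal M$ and edge set $E$,
$$|S\setminus E|/s\le|\mathbb E\phi_1(X)|^2+|\mathbb E\phi_2(X)|^2.\tag{9}$$

The usual estimator of a squared mean needs two observations with the same law, which model (1) may not provide. We use instead the polynomial $H(y,c)=y^4/3-2cy^2+c^2$. For a centered Gaussian $Y$, it satisfies $\mathbb EH(Y,c)=(\operatorname{Var}Y-c)^2$. Set $\lambda=\|D\|_F/\sqrt p$ and $W=UDU+\lambda I_p$, and define
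$$\psi_1(x)=\frac1{2\theta^2s}\sum_{ab\in S}\ \sum_{v=u_a\pm u_b}H(v^\top x,\,v^\top\hat\Sigma_3v),$$
$$\psi_2(x)=\frac{M}{4\lambda\theta s}\Big[\{x^\top Wx-\operatorname{tr}(W\hat\Sigma_4)\}^2-4x^\top WU^{-1}Wx+2\operatorname{tr}\{(WU^{-1})^2\}\Big].$$
Lemma 10 shows that $\mathbb E\psi_i(X)\ge|\mathbb E\phi_i(X)|^2$.

Let $\ell$ be the largest power of two not exceeding $\max\{1,q(m\wedge w)/8\}$. Divide $J$ into $N=w/\ell$ consecutive blocks $B_1,\dots,B_N$ of length $\ell$. For $i=1,2$, put
$$\hat Q_i=\frac1N\sum_{j=1}^N\xi_{ij},\qquad 
\xi_{ij}=\frac1{\ell^2}\Big\{\sum_{t\ne t'\in B_j}\phi_i(X^t)^\top\phi_i(X^{t'})+2\sum_{t\in B_j}\psi_i(X^t)\Big\}.\tag{10}$$

We say that the *sparse case* holds if the second entry of the minimum in (4) is the smaller one. In that case, let $\zeta_a$ be the Euclidean distance from $u_a$ to the $(d+1)$-sparse vectors, and let $\Lambda_a(\Sigma)=|\Sigma u_a-\mathbf e_a|_{(2d+2)}+\zeta_a$. We then replace $\hat Q_2$ by
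$$\hat Q_2=8M^7\theta^{-1}\max_{a,j}\Lambda_a(\hat\Sigma_{B_j})^2,\tag{11}$$
where $\hat\Sigma_{B_j}$ averages $X^t(X^t)^\top$ over $B_j$.

The candidate *passes* if $\max(\hat Q_1,\hat Q_2)\le q/8$.

### 2.4 Structure recovery

**Algorithm 1** Edge selection under unknown change points.

**Input:** The data and $(q,M,m,d)$.

**Step 1:** For each window $J$ and each span $I$, compute and test the candidate.

**Step 2:** Let $\hat S_J$ be a largest candidate that passes on $J$, or $\emptyset$ if none does.

**Step 3:** Choose a partition of $\{1,\dots,T\}$ into windows that maximizes $\sum_J|J||\hat S_J|$.

**Output:** $\hat E_t=\hat S_J$, where $J$ is the chosen window containing $t$.

The algorithm consists of polynomially many convex programs and polynomial-time combinatorial steps. To find a candidate, range over the possible values of $\theta(S)$ and of the degree, and compute a largest degree-constrained subgraph for each pair of values. This is a matching problem, and it suffices because (7) is monotone in $|S|$. Step 3 is a recursion over nested windows.

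## 3. Theoretical results

### 3.1 Basic assumptions

A *regime* is a maximal interval on which $\Omega_t$ is constant. Let $\mathcal P(m,d)$ be the class of sequences in (1) that satisfy the following conditions.

- **Assumption 1** (Eigenvalues): $\Omega_t\in\mathcal M$ for all $t$.
- **Assumption 2** (Spacing): Every regime has length at least $m$.
- **Assumption 3** (Degree): Every $E_t$ has degree at most $d$.

Assumptions 2 and 3 are void when $m=1$ and $d=p-1$. No lower bound is imposed on the jumps or on the nonzero entries.

### 3.2 Main results

#### 3.2.1 False discovery rate control

For an edge set $S$, write $\mathrm{FDP}_J(S)=\sum_{t\in J}|S\setminus E_t|/(|J||S|)$.

**Theorem 1** *For all $p$, $T$ and every sequence in $\mathcal P(m,d)$,*
$$\mathbb P\Big(\max_J\mathrm{FDP}_J(\hat S_J)>7q/8\Big)\le q/8.$$
*Consequently $\mathbb E\max_J\mathrm{FDP}_J(\hat S_J)\le q$, and Algorithm 1 has $\mathrm{FDR}\le q$. This remains true if $G$ is any edge set computed from the first two parts of $I\setminus J$.*

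If $J$ lies within a regime, $\mathrm{FDP}_J$ is the ordinary false discovery proportion for the graph of that regime.

#### 3.2.2 Structure recovery

The next result transfers the power of any method designed for i.i.d. data, used as the screen $G$, to the present model.

**Proposition 2** *Let the sequence belong to $\mathcal P(m,d)$ and equal $\Omega$ on a span $I$ of $J$. Suppose that $\Omega$ has degree at most $k$, where $1\le k\le\sqrt n/\log p$. Let $G$ be any screen as in Theorem 1, and let $R(\theta_0)=|\{ab\in G:|\omega_{ab}|\ge\theta_0\}|$. With probability at least $1-q/2$, we have $|\hat S_J|\ge(1-q)R(\theta_0)$ for every $\theta_0\in(0,1]$ such that $R(\theta_0)\ge1$ and*
$$\theta_0\ge4A\Big\{\sqrt{\log(e|G|/R(\theta_0))/n}+\vartheta_w(R(\theta_0)/k)\Big\}.\tag{12}$$

With the screen (6), we obtain the sharp constant.

**Theorem 3** *There are $K$ and $p_0$, depending only on $(M,q)$, such that the following statements hold for $p\ge p_0$ and every sequence in $\mathcal P(m,d)$.*

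*(i) Let $J,I,\Omega,k$ be as in Proposition 2, and let $1\le R\le p^{3/2}$. If at least $R$ edges satisfy*
$$|\rho_{ab}|\ge\max\{(1+6q)z_R/\sqrt n,\ K\vartheta_w(R/k)\},$$
*then $\mathbb P\{|\hat S_J|\ge(1-2q)R\}\ge1-q$.*

*(ii) Consider any collection of regimes. Suppose that the $i$th has length $T_i$ and degree at most $k_i$, where $1\le k_i\le\sqrt{T_i}/(2\log p)$. Suppose that it has at least $R_i\in[1,p^{3/2}]$ edges with*
$$|\rho_{ab}|\ge\max\Big\{(1+10q)\sqrt{\frac{2\log(p^2/R_i)}{T_i}},\ K\vartheta_{T_i}(R_i/k_i)\Big\}.$$
*Then, with $\mathcal N=\sum_iT_iR_i$, Algorithm 1 satisfies $\mathbb E(\mathrm{TP}\wedge\mathcal N)\ge(1-6q)\mathcal N$.*

The other edges may be arbitrarily weak, and no further condition is placed on the other regimes. Since $h_T\asymp(mT)^{-1/2}$, part (ii) gives (3).

The following corollary answers the question of Liu, Zhang and Liu (2021) in their model.

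**Corollary 4** *Suppose that the sequence belongs to $\mathcal P(m,d)$ and has at most one change. Let $\hat E^{(1)}$ be a largest $\hat S_J$ with $J\subset[1,m]$, and let $\hat E^{(2)}$ be a largest $\hat S_J$ with $J\subset(T-m,T]$. These sets have FDR at most $q$ for $E_1$ and $E_T$, respectively.*

*Suppose also that $m\ge t_0T$, that $d\le\sqrt m/\{2\log(pT)\}$, and that $p$ exceeds a constant depending on $(M,q,t_0)$. Let the first regime have length $\tau$, with $\tau=T$ if there is no change. If it has at least $R\in[1,p^{3/2}]$ edges with $|\rho_{ab}|\ge(1+10q)z_R/\sqrt\tau$, then*
$$\mathbb P\{|\hat E^{(1)}\cap E_1|\ge(1-3q)R\}\ge1-2q.$$
*The same statement holds for $\hat E^{(2)}$ and the last regime.*

#### 3.2.3 Lower bounds and the phase transition

The next theorem shows that the additional terms are necessary for making any discovery at all.

**Theorem 5** *There is $c=c(q)>0$ with the following property. Let $m\le w\le T$, with $w=T$ or $w\le T-m$. Consider any procedure whose FDR over the times $1,\dots,w$ is at most $q$ throughout $\mathcal P(m,d)$. Let $\Omega$ have unit diagonal, $R\ge1$ edges, degree at most $k\le d$, and $\max_{a\ne b}|\omega_{ab}|\le\rho\le1/(32k)$. Suppose that one of the following holds:*

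*(a) $\rho\le c\,(k^2Rwm)^{-1/4}$;*

*(b) $d=p-1$, $R\le p/16$ and $k\rho\le c\sqrt{p/(Rwm)}$;*

*(c) $k=1$, $d\ge3$, $R\le p/16$ and $\rho\le c\,\dfrac dm\log\Big(1+\dfrac1d\sqrt{\dfrac{pm}{Rw}}\Big)$.*

*Then, when $\Omega_t=\Omega$ for all $t$, the probability of reporting any edge at any time $t\le w$ is at most $4q$.*

Parts (a) and (b) hold for every graph of the stated size and degree. The first term of (3) is necessary even for i.i.d. data, by a standard use of Fano's inequality.

**Proposition 6** *Fix $\eta\in(0,1)$. Let $p\to\infty$, $\log p=o(T)$ and $1\le R\le p/4$. Consider i.i.d. data whose graph $E$ is an unknown matching with $R$ edges, each of partial correlation $(1-\eta)z_R/\sqrt T$. No procedure satisfies $(RT)^{-1}\sum_t|\hat E_t\triangle E|\to0$ in probability uniformly over these graphs.*

Together, these results determine when ignorance of the change points has no first-order cost.

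**Corollary 7** *Fix $k$ and $M$. Let $p\to\infty$, $\log p=o(\sqrt T)$ and $1\le R\le kp/2$. Put*
$$\rho_*=\sqrt{\frac{2\log(p^2/R)}T},\qquad\Psi=\frac{Rm}{T/\log^2p+p/\log p}.$$
*Call a sequence of procedures valid if its FDR tends to zero uniformly over $\mathcal P(m,p-1)$.*

*(i) If $\Psi\to\infty$, there is a valid sequence with the following property. For every fixed $\eta>0$, $\mathbb E(\mathrm{TP}\wedge RT)/(RT)\to1$ uniformly over constant sequences in $\mathcal M$ that have degree at most $k$ and at least $R$ edges with $|\rho_{ab}|\ge(1+\eta)\rho_*$.*

*(ii) If $\Psi\to0$, fix any $K'>0$. Every valid sequence reports no edge, with probability tending to one, uniformly over constant sequences that have unit diagonal, degree at most $k$, exactly $R$ edges, and $\max|\rho_{ab}|\le K'\rho_*$.*

For a chain on $p$ nodes and unrestricted changes, the transition is at $T\asymp p\log^2p$.

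**Remark 8** For bounded $k$ and $w\asymp T$, the bounds in Theorem 5(a,b) match (4) up to constants. The bound in (c) matches the minimum in (4) within a factor of order $\log(pT)$. It matches up to constants if $d^{-1}\sqrt{pm/(Rw)}$ is bounded or exceeds a fixed positive power of $pT$. For shorter windows, there is an additional gap of at most $L_w^4$.

Taking $w\asymp m$ answers a further question: how long must the first regime be guaranteed to last, if we want FDR control for its graph with the power of all $T$ observations when no change occurs? Let $d=p-1$, $R=\lfloor p/16\rfloor$, $T\le p$ and $\log p=o(\sqrt T)$, with bounded $k$. Theorems 3(i) and 5(b) give the answer $m\asymp\sqrt{T/\log p}$, up to a factor $\log^4(eT)$.

## 4. Conclusions

Edges of a time-varying GGM can be selected with finite-sample FDR control under arbitrary changes. For bounded-degree graphs, we identified the order of the signal that this requires and the boundary at which the sharp oracle threshold becomes attainable.

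The results have limits. They use independence, Gaussianity and a known eigenvalue bound. The power statements concern stretches on which the precision matrix is constant. We do not claim optimal dependence on a growing degree $k$. The constants are conservative, and we have not studied numerical performance.

## Appendix

Section A fixes conventions and records the external facts used. Section B states five lemmas. Section C proves the main results, and Section D proves the lemmas.

## Appendix A. Notations

The constants $C$ and $c'$ may change from line to line. They depend only on $(M,q)$ and **not on $A$**, which is chosen after them. In the lower bounds they are absolute. We repeatedly use
$$\|D\|_F^2\le2s^2/\nu,\qquad1\le\nu\le s,\qquad\|W\|_F\le C\|D\|_F,\qquad(\ell w)^{-1/2}\le Ch_w.\tag{13}$$
The last bound follows from $\ell\ge q(m\wedge w)/16$. The function $\vartheta_w$ is nonincreasing, and $\vartheta_w(\nu/2)\le\sqrt2\,\vartheta_w(\nu)$.

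**(F1)** For a standard Gaussian vector $g$, a symmetric matrix $F$ and $y>0$,
$$\mathbb P\{|g^\top Fg-\operatorname{tr}F|>2\|F\|_F\sqrt y+2\|F\|y\}\le2e^{-y}.$$
Also, $\operatorname{Var}(g^\top Fg)=2\|F\|_F^2$. See Boucheron et al. (2013, Example 2.12).

**(F2)** A polynomial $\xi$ of degree $j$ in Gaussian variables satisfies $\|\xi\|_{L^r}\le(r-1)^{j/2}\|\xi\|_{L^2}$ for $r\ge2$ (Janson, 1997, Theorem 5.10). Combined with Kuchibhotla and Chakrabortty (2022, Theorem 3.1, with $\alpha=1/2$), this gives the following bound. For independent centered Gaussian polynomials $\xi_j$ of degree at most four and variances $\sigma_j^2$,
$$\mathbb P\Big\{\Big|\sum_j\xi_j\Big|>C\Big(\sqrt{y\textstyle\sum_j\sigma_j^2}+y^2\max_j\sigma_j\Big)\Big\}\le2e^{-y}.$$

**(F3)** Let $\hat\Sigma$ be the second-moment matrix of $n$ i.i.d. $N(0,\Sigma)$ vectors, with $\Sigma\in\mathcal M$. With probability at least $1-Ce^{-c'n}$, all $v$ satisfy
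$$\sqrt{v^\top\hat\Sigma v}\ge|\Sigma^{1/2}v|/4-9\sqrt{M\log p/n}\,|v|_1.$$
See Raskutti et al. (2010, Theorem 1).

## Appendix B. Useful lemmas

In Lemmas 9–11, we fix $(J,I)$, condition on the data outside $J$, and suppose that a candidate exists. These lemmas do not require $U$, $\hat\Sigma_3$ or $\hat\Sigma_4$ to be accurate.

**Lemma 9** *Let $X\sim N(0,\Sigma)$ with $\Sigma\in\mathcal M$. Then (9) holds, and $|\mathbb E\phi_2(X)|^2\le2M\theta^{-1}\max_a|r_a|^2$. If $\Sigma^{-1}$ has degree at most $d$, then $|r_a|\le2M^3\Lambda_a(\Sigma)$.*

**Lemma 10** *Let $X\sim N(0,\Sigma)$ with $\Sigma\in\mathcal M$. Put $\Gamma_1=C\theta^{-2}\nu^{-1/2}$ and $\Gamma_2=C\theta^{-1}\sqrt{p/\nu}$ for a suitable $C$. For $i=1,2$,*
$$|\mathbb E\phi_i|^2\le\mathbb E\psi_i,\qquad\|\operatorname{Cov}\phi_i\|_F\le\Gamma_i,\qquad\operatorname{Var}\psi_i\le8(\Gamma_i^2+\Gamma_i\mathbb E\psi_i).$$
*Moreover, with $F=\Sigma-U^{-1}$,*
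$$\mathbb E\psi_1=\frac1{2\theta^2s}\sum_{ab\in S}\sum_{v=u_a\pm u_b}\{v^\top(\Sigma-\hat\Sigma_3)v\}^2,\tag{14}$$
$$\mathbb E\psi_2=\frac M{4\lambda\theta s}\Big[\{\operatorname{tr}(W(\Sigma-\hat\Sigma_4))\}^2+2\operatorname{tr}(WFWF)\Big].\tag{15}$$

For a statistic defined by (10), let $Q_i=\mathbb E\hat Q_i$. For (11), define $Q_2$ by replacing each $\hat\Sigma_{B_j}$ with its expectation.

**Lemma 11** *For every sequence in $\mathcal P(m,d)$, we have $Q_1,Q_2\ge0$ and $\mathrm{FDP}_J(S)\le q/4+Q_1+Q_2$. With probability at least $1-4q\{w/(eT)\}^5$,*
$$|\hat Q_i-Q_i|\le Q_i/2+q/32,\qquad i=1,2.\tag{16}$$

The last two lemmas concern a span without a change.

**Lemma 12** *Under the conditions of Proposition 2, put $\Sigma=\Omega^{-1}$. Each of the following events has probability at least $1-q/8$:*

*(a) $\max_a(|u_a-\Omega\mathbf e_a|+|r_a|)\le Cn^{-1/4}$;*

*(b) every nonempty $S'\subset G$ satisfies*
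$$\sum_{ab\in S'}\sum_{v=u_a\pm u_b}\{v^\top(\Sigma-\hat\Sigma_3)v\}^2\le C|S'|\log(e|G|/|S'|)/n;$$

*(c) if a candidate exists, then $\{\operatorname{tr}(W(\Sigma-\hat\Sigma_4))\}^2\le C\|D\|_F^2/n$.*

**Lemma 13** *Under the conditions of Theorem 3(i), fix $R$ edges satisfying its signal condition. Condition on a pilot that satisfies Lemma 12(a). For large enough $p_0$, with probability at least $1-q/2$, the screen (6) contains at least $(1-q)R$ of these edges, and at least half of its elements satisfy $|\rho_{ab}|>(q/2)\sqrt{\log p/n}$.*

## Appendix C. Proof of main results

### C.1 Proof of Theorem 1

There are at most $(T/w)^3$ pairs $(J,I)$ with $|J|=w$. By Lemma 11, the probability that (16) fails for some candidate is at most
$$4qe^{-5}\sum_{w=2^j\le T}(w/T)^2\le q/8.$$
Otherwise, every candidate that passes has $Q_i\le2(q/8+q/32)=5q/16$. Hence its $\mathrm{FDP}_J$ is at most $q/4+5q/8=7q/8$.

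The expectation bound follows because $\mathrm{FDP}_J\le1$. The proportion (2) is a weighted average of $\mathrm{FDP}_J(\hat S_J)$ over the chosen windows, which gives the FDR bound. The form of the screen was not used. ∎

### C.2 Proof of Proposition 2

Work on the three events of Lemma 12 and on (16). Their intersection has probability at least $1-q/2$.

**Step 1: A large admissible set exists.** Let $\theta_0$ satisfy (12), and write $R=R(\theta_0)$. Since $\theta_0\ge4A/\sqrt n$, Lemma 12(a) gives $|r_a^\top\Omega r_b|\le C/\sqrt n\le\theta_0/4$.

Apply Lemma 12(b) to the $R$ edges counted by $R(\theta_0)$. By polarization, the number of them with $|u_a^\top(\Sigma-\hat\Sigma_3)u_b|>\theta_0/4$ is at most
$$\frac{CR\log(e|G|/R)}{n\theta_0^2}\le\frac{CR}{A^2}\le qR.$$
Let $S_0$ consist of the others. By (8), $\theta(S_0)\ge\theta_0/2$. Also, $|S_0|\ge(1-q)R\ge R/2$ and $\nu(S_0)\ge R/(2k)$. The right side of (7) for $S_0$ is therefore at most $\sqrt2\,\theta_0/4$. So $S_0$ is admissible, and the candidate has size $s\ge(1-q)R$.

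**Step 2: The candidate passes.** Since the sequence is constant on $J$, a statistic defined by (10) has
$$Q_i=(1-1/\ell)|\mathbb E\phi_i|^2+(2/\ell)\mathbb E\psi_i.$$
By Lemma 10, Lemma 12(b) and (7),
$$Q_1\le3\mathbb E\psi_1\le C\log(e|G|/s)/(n\theta^2)\le C/A^2.$$

Admissibility gives $\theta\ge A/\sqrt n$. In the sparse case, $\Omega\mathbf e_a$ is $(d+1)$-sparse, so $\Lambda_a(\Sigma)\le Cn^{-1/4}$ and $Q_2\le C/A$.

In the other case, Lemma 9 gives $|\mathbb E\phi_2|^2\le C/A$. To bound $\mathbb E\psi_2$, write
$$WF=UD(U\Sigma-I_p)+\lambda U^{-1}(U\Sigma-I_p).$$
The rows of $U\Sigma-I_p$ are $r_a^\top$, so $\|WF\|_F\le2M\|D\|_F\max_a|r_a|$. Use $\operatorname{tr}(WFWF)\le\|WF\|_F^2$ in (15), together with Lemma 12(a,c), (13) and $n\ge w$. This gives
$$\frac{\mathbb E\psi_2}{\ell}\le\frac{C\|D\|_F^2}{\ell\lambda\theta s\sqrt n}\le\frac{C\sqrt{p/\nu}}{\theta\sqrt{\ell w}}\le\frac{Ch_w\sqrt{p/\nu}}\theta\le\frac CA.$$

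For large $A$, both $Q_i$ are thus at most $q/16$. By (16), $\hat Q_i\le q/8$. The candidate passes, and $|\hat S_J|\ge s$. ∎

### C.3 Proof of Theorem 3

**Part (i).** Work on the events of Proposition 2 and Lemma 13. The first of these includes Lemma 12(a), so their intersection has probability at least $1-q$. Note that $|\omega_{ab}|\ge|\rho_{ab}|/M$. Put $\theta_1=(q/(2M))\sqrt{\log p/n}$ and $\vartheta=\vartheta_w(R/k)$.

*Case 1: $\theta_1\ge16A\vartheta$.* Lemma 13 gives $R(\theta_1)\ge\max\{|G|/2,(1-q)R\}$. The right side of (12) at $\theta_1$ is at most $4A\sqrt{\log(2e)/n}+8A\vartheta$. This is at most $\theta_1$ when $p_0$ is large.

*Case 2: $\theta_1<16A\vartheta$.* Take $\theta_0=K\vartheta/M$, which is at most one by the signal condition. Then $R(\theta_0)\ge(1-q)R$. The right side of (12) is at most
$$4A\{\sqrt{3\log p/n}+2\vartheta\}\le CA^2\vartheta.$$
This is at most $\theta_0$ when $K$ is large.

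In both cases, $|\hat S_J|\ge(1-q)^2R\ge(1-2q)R$.

**Part (ii).** For regime $i$, let $w$ be the largest power of two not exceeding $qT_i$. It exists because $T_i\ge4\log^2p$ and $p_0$ is large. Let $I$ be the union of all windows of length $w$ in the regime. Then $|I|\ge(1-2q)T_i$, and $I$ is a span of each of these windows, with $n\ge(1-3q)T_i$.

We have $\vartheta_w\le C\vartheta_{T_i}$ and $(1+10q)\sqrt{1-3q}\ge1+6q$. Thus, after enlarging $K$, part (i) applies to each window. Let $Y$ be the sum of $|J|(|\hat S_J|\wedge R_i)$ over all these windows and regimes. Then
$$Y\le\mathcal N,\qquad\mathbb EY\ge(1-q)(1-2q)^2\mathcal N\ge(1-5q)\mathcal N.$$

These windows can be completed to a partition by adding singletons. Step 3 therefore makes at least $Y$ discoveries, and
$$\mathrm{TP}\wedge\mathcal N\ge Y-\mathcal N\max_J\mathrm{FDP}_J(\hat S_J).$$
Take expectations and apply Theorem 1. ∎

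### C.4 Proof of Corollary 4

The two intervals lie in the first and last regimes, respectively. The FDR bounds therefore follow from Theorem 1.

For power, let $w$ be the largest power of two not exceeding $qm$. Each of the two intervals contains a window $J$ of this length. Take as its span the union of all windows of length $w$ in its regime. For the first regime, $n\ge(1-3q)\tau$.

The conditions on $m$ and $d$ give $\vartheta_w(\nu)\le C(M,q,t_0)/\sqrt T$ for every $\nu$. Since $z_R\ge\sqrt{\log p}$, Theorem 3(i) applies with $k=d$ once $p$ is large. Intersecting its event with that of Theorem 1 proves the claim. The last regime is treated in the same way. ∎

### C.5 Proof of Theorem 5

Let $P_0$ be the law of the constant sequence, and let $\mathcal D$ be the event of a discovery at some time $t\le w$. Divide $[1,w]$ into at most $w/m$ intervals with lengths $m_j\in[m,2m)$. We draw a precision matrix independently for each interval and keep $\Omega$ after time $w$. Every resulting sequence satisfies Assumption 2. Denote the mixture law of the data by $P_1$.

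#### C.5.1 Part (a)

For independent uniform signs $\sigma=(\sigma_{ab})_{ab\in E}$, let
$$\Delta_\sigma=\sum_{ab\in E}\sigma_{ab}\omega_{ab}(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top).$$
We use the matrix $\Omega+\Delta_\sigma$. Since $\|\Delta_\sigma\|\le k\rho$, it belongs to $\mathcal M$. It has degree at most $k$, and it lacks the edge $ab\in E$ exactly when $\sigma_{ab}=-1$. Put $\varepsilon=k^2Rwm\rho^4\le c^4$.

**Step 1: The laws are close.** Let $f(\Delta)=\log\det(\Omega+\Delta)$. For independent sign vectors $\sigma,\sigma'$, define
$$\Phi=f(\Delta_\sigma)+f(\Delta_{\sigma'})-f(\Delta_\sigma+\Delta_{\sigma'})-f(0).$$
Gaussian integration gives $1+\chi^2(P_1,P_0)=\prod_j\mathbb E\exp(m_j\Phi/2)$.

Expand the logarithmic determinants to third order. The odd terms have mean zero by symmetry, and the quadratic terms cancel in expectation. Each remainder is at most $C\|\Delta\|^2\|\Delta\|_F^2$ for the corresponding perturbation $\Delta$. Hence $|\mathbb E\Phi|\le Ck^2R\rho^4$.

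For signs extended to $[-1,1]$, the resolvent identity gives
$$\Big|\frac{\partial\Phi}{\partial\sigma_{ab}}\Big|=2\big|\omega_{ab}\{(\Omega+\Delta_\sigma)^{-1}-(\Omega+\Delta_\sigma+\Delta_{\sigma'})^{-1}\}_{ab}\big|\le Ck\rho^2,$$
and likewise for $\sigma'_{ab}$. The bounded differences bound for moment generating functions now yields
$$\log\mathbb Ee^{m_j\Phi/2}\le Cm_j^2k^2R\rho^4.$$
Since $\sum_jm_j^2\le2mw$, we get $\mathrm{TV}(P_1,P_0)\le C\sqrt\varepsilon$.

**Step 2: Each reported edge is often false.** Let $\xi_{j,ab}$ be the log likelihood ratio between the realized signs and the signs obtained by flipping $ab$ on interval $j$. Given the signs, it is a quadratic Gaussian polynomial whose mean and variance are both $O(m\rho^2)$. Since $m\rho^2\le1$, (F2) gives $\mathbb E\xi_{j,ab}^4\le Cm^2\rho^4$. A union bound over at most $Rw/m$ pairs gives
$$\mathbb P(\max_{j,ab}|\xi_{j,ab}|>\log2)\le C\varepsilon.$$

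Condition on the data and all the other signs. Then $|\xi_{j,ab}|$ is determined, and the probability that $\sigma_{j,ab}=-1$ is at least $(1+e^{|\xi_{j,ab}|})^{-1}$. Multiply this bound by the fraction of discoveries that fall on $(j,ab)$, take expectations, and sum. Discoveries outside $E$ are always false. We obtain
$$q\ge\mathbb E\,\mathrm{FDP}\ge\{P_1(\mathcal D)-C\varepsilon\}/3.$$
Thus $P_0(\mathcal D)\le3q+C\sqrt\varepsilon\le4q$ for small $c$.

#### C.5.2 Parts (b) and (c)

**Step 1: Construction.** Put $\beta=8k\rho\le1/4$ and $y=\sqrt{pm/(Rw)}$. In case (b), let $g=\lceil y\rceil$. In case (c), let $g=\min\{\lceil y\rceil,\lfloor(d-1)/2\rfloor\}$. In both cases,
$$m\beta\le32c\,g\log(1+y/g).\tag{17}$$
Indeed, if $g=\lceil y\rceil$, then $m\beta\le8cy$ and $y\le2g\log(1+y/g)$. Otherwise $d/4\le g\le d$, and (17) follows directly from (c).

Let $V$ be the set of nonisolated nodes, so $|V|\le2R$. Their covariance satisfies $\|\Sigma_V-I\|\le2k\rho$. Therefore
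$$F=\big[\{\Sigma_V-(1-2k\rho)I\}/\beta\big]^{1/2}$$
is well defined, and $F^2\preceq I/2\preceq\Sigma_V$.

Draw unit vectors $v_i\in\mathbb R^{V^c}$, $i\in V$, one after another. Each has $g$ nonzero entries $\pm g^{-1/2}$ with uniform signs, on a uniformly chosen set of coordinates not used before. At each draw, the number of available coordinates is at least
$$p-2R(1+g)\ge p-4R-2\sqrt{pR}\ge p/4.$$

Given these vectors, generate an observation by
$$X_{V^c}=Z,\qquad Y_i=\sqrt\beta\,v_i^\top Z+\sqrt{1-\beta}\,\epsilon_i,\qquad X_V=FY+\epsilon'.$$
Here $Z$ and $\epsilon$ are standard Gaussian, $\epsilon'\sim N(0,\Sigma_V-F^2)$, and the three are independent. Taking $Y$ standard Gaussian and independent of $Z$ instead gives the law under $P_0$.

We have $\operatorname{Cov}(X_V\mid Z)=\Sigma_V-\beta F^2=(1-2k\rho)I$. So every edge of $E$ is absent. The covariance of $X$ differs from $I_p$ by at most $2k\rho+\sqrt{\beta/2}<1/2$ in operator norm, which verifies Assumption 1. In case (c), the coordinates split into independent groups of size at most $2g+2\le d+1$, which verifies Assumption 3.

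**Step 2: The laws are close.** Consider an interval of length $m'<2m$. Compare the laws of $(Z,Y)$ on that interval, and apply the chain rule for Kullback–Leibler divergence over the coordinates $Y_i$. By convexity, each term can only increase if we also condition on the earlier vectors $v_{i'}$.

Given those vectors, $v_i$ is independent of $Z$ and of the earlier coordinates of $Y$. Each term is thus bounded by the divergence for a single pair $(Z,Y_i)$, with $v_i$ drawn from at least $p/4$ coordinates. Using $\mathrm{KL}\le\log(1+\chi^2)$ and Gaussian integration, this is at most
$$\log\mathbb E(1-\beta v^\top v')^{-m'},$$
where $v,v'$ are independent copies of $v_i$.

For $|x|\le1/2$ and $u=\operatorname{artanh}x$,
$$\tfrac12\{(1-x)^{-m'}+(1+x)^{-m'}\}=\cosh^{m'}(u)\cosh(m'u)\le\cosh(2m'u)\le\cosh(3m'x).$$
The variable $g\,v^\top v'$ is a sum of a hypergeometric number of independent signs. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) therefore bounds the divergence by
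$$\frac{4g^2}p\{\cosh(6m\beta/g)-1\}.$$

For $0\le a\le1$ and $z\ge0$,
$$\cosh\{a\log(1+z)\}-1\le a^2\{\cosh\log(1+z)-1\}\le a^2z^2/2.$$
By (17), the divergence is at most $Cc^2y^2/p$. Sum over at most $2R$ coordinates and $w/m$ intervals, and apply data processing. This gives $\mathrm{KL}(P_1,P_0)\le Cc^2$, so $\mathrm{TV}(P_1,P_0)\le Cc$.

**Step 3: Conclusion.** Let $\alpha$ be the fraction of discoveries that lie in $E$, with $\alpha=0$ off $\mathcal D$. FDR control gives $\mathbb E_0(1_{\mathcal D}-\alpha)\le q$ and $\mathbb E_1\alpha\le q$. Hence $P_0(\mathcal D)\le2q+Cc\le4q$ for small $c$. ∎

### C.6 Proof of Proposition 6

Choose the matching uniformly, with unit variances and correlation $\rho=(1-\eta)z_R/\sqrt T$ on each edge. There are at least $\{p^2/(8R)\}^R$ matchings. Comparison with $N(0,I_p)$ bounds the mutual information between $E$ and the data by
$$-\tfrac12RT\log(1-\rho^2)=\{(1-\eta)^2+o(1)\}R\log(p^2/R).$$

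Let $\bar E$ contain the edges reported at least $T/2$ times. Then $|\bar E\triangle E|\le2T^{-1}\sum_t|\hat E_t\triangle E|$. At most $p^{\eta R}$ edge sets lie within distance $\eta R/2$ of a given set. Fano's inequality and $\log(p^2/R)\ge\log p$ give
$$\mathbb P(|\bar E\triangle E|\le\eta R/2)\le\frac{\{(1-\eta)^2+o(1)\}R\log(p^2/R)+\log2}{R\log\{p^2/(8R)\}-\eta R\log p}\le1-\eta+o(1).\qquad∎$$

### C.7 Proof of Corollary 7

Since $h_T\asymp(mT)^{-1/2}$ and $\rho_*\asymp\sqrt{\log p/T}$,
$$\frac{\vartheta_T(R/k)}{\rho_*}\le C(k)\Big\{\Big(\frac T{Rm\log^2p}\Big)^{1/4}+\Big(\frac p{Rm\log p}\Big)^{1/2}\Big\}.$$
If $\Psi\to\infty$, this tends to zero. Let $q\to0$ so slowly that eventually $p\ge p_0(M,q)$ and $K(M,q)\vartheta_T(R/k)\le\rho_*$. Theorems 1 and 3(ii) prove (i).

If $\Psi\to0$, the larger of $T/(Rm\log^2p)$ and $p/(Rm\log p)$ tends to infinity. Fix $q$, and take $w=T$ and $\rho=K'\rho_*\to0$. Eventually Theorem 5(a) applies whenever the first quantity is the larger. Theorem 5(b) applies whenever the second is the larger, since then also $R\le p/16$. The probability of a discovery is eventually at most $4q$. Since $q$ is arbitrary, (ii) follows. ∎

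## Appendix D. Proof of useful lemmas

### D.1 Proof of Lemma 9

Let $ab\in S\setminus E$. By (8), either $|u_a^\top(\Sigma-\hat\Sigma_3)u_b|\ge\theta/2$ or $M(|r_a|^2+|r_b|^2)\ge\theta$. In both cases,
$$1\le4\theta^{-2}\{u_a^\top(\Sigma-\hat\Sigma_3)u_b\}^2+M\theta^{-1}(|r_a|^2+|r_b|^2).$$
Summing proves (9), because $|\mathbb E\phi_2|^2=M(\theta s)^{-1}\sum_aD_{aa}|r_a|^2$. The second claim follows from $\sum_aD_{aa}=2s$.

For the last claim, write $u_a=u^\circ+z$, where $u^\circ$ is $(d+1)$-sparse and $|z|=\zeta_a$. The vector $v=u^\circ-\Omega\mathbf e_a$ is $(2d+2)$-sparse and satisfies $\Sigma v=r_a-\Sigma z$. Thus
$$|v|^2/M\le v^\top\Sigma v\le|v|(|r_a|_{(2d+2)}+M\zeta_a).$$
It follows that $|r_a|\le M(|v|+\zeta_a)\le2M^3\Lambda_a(\Sigma)$. ∎

### D.2 Proof of Lemma 10

**Means.** Both functions have the form
$$\psi_i(x)=\int H(v^\top x,c_i(v))\,\pi_i(dv)$$
for a positive measure $\pi_i$. For $i=1$, this is the definition. For $i=2$, take $\pi_2=\{M/(4\lambda\theta s)\}N(0,W)$ and
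$$c_2(v)=v^\top U^{-1}v+\operatorname{tr}\{W(\hat\Sigma_4-U^{-1})\}.$$
The Gaussian fourth-moment formula recovers the stated expression for $\psi_2$.

Put $\delta_i(v)=v^\top\Sigma v-c_i(v)$. Then $\mathbb E\psi_i=\int\delta_i^2\,d\pi_i$, which gives (14) and (15). By polarization,
$$4u_a^\top(\Sigma-\hat\Sigma_3)u_b=\delta_1(u_a+u_b)-\delta_1(u_a-u_b),$$
so $|\mathbb E\phi_1|^2\le\mathbb E\psi_1$. For $i=2$, expand $W=UDU+\lambda I_p$ and discard two nonnegative terms to get
$$\operatorname{tr}(WFWF)\ge2\lambda\operatorname{tr}(UDUF^2)=2\lambda\|D^{1/2}(U\Sigma-I_p)\|_F^2.$$
By (15), $|\mathbb E\phi_2|^2\le\mathbb E\psi_2$.

**Covariances of $\phi_i$.** Every square matrix $B$ satisfies $\operatorname{Var}(X^\top BX)\le2M^2\|B\|_F^2$. Apply this to linear combinations of the coordinates of $\phi_i$. With a suitable ordering of coordinates,
$$\operatorname{Cov}\phi_1\preceq\frac C{\theta^2s}I_s,\qquad\operatorname{Cov}\phi_2\preceq\frac C{\theta s}\,D\otimes I_p.$$
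The Frobenius norm is monotone on positive semidefinite matrices, so (13) gives the required bounds.

**Variances of $\psi_i$.** Let $Y=v^\top X$ and $\sigma^2=v^\top\Sigma v$. Then
$$H(Y,c_i(v))=\tfrac13(Y^4-6\sigma^2Y^2+3\sigma^4)+2\delta_i(v)(Y^2-\sigma^2)+\delta_i(v)^2.$$
Write $\kappa=v^\top\Sigma v'$ and $\gamma_i^2=\iint\kappa^4\,d\pi_i\,d\pi_i$. Orthogonality of Hermite polynomials and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\psi_i=\iint\{\tfrac83\kappa^4+8\delta_i(v)\delta_i(v')\kappa^2\}\,d\pi_i\,d\pi_i\le8(\gamma_i^2+\gamma_i\mathbb E\psi_i).$$

It remains to show $\gamma_i\le\Gamma_i$. Let $P=U\Sigma U$, so that $\sum_bP_{ab}^4\le M^{12}$. Then
$$\gamma_1^2\le\frac C{\theta^4s^2}\sum_{a,b}D_{aa}D_{bb}P_{ab}^4\le\frac{C\|D\|_F^2}{\theta^4s^2}\le\frac C{\theta^4\nu}.$$
For independent $v,v'\sim N(0,W)$, we have $\mathbb E(v^\top\Sigma v')^4\le9\{\operatorname{tr}(W\Sigma W\Sigma)\}^2$. Hence
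$$\gamma_2\le\frac{C\|W\|_F^2}{\lambda\theta s}\le\frac{C\sqrt{p/\nu}}\theta.\qquad∎$$

### D.3 Proof of Lemma 11

**Step 1: The bound on the FDP.** Fix a statistic of the form (10) and suppress $i$. Let $\mu_t=\mathbb E\phi(X^t)$, let $\bar\mu_j$ be its average over $B_j$, and let $\chi_j=\mathbb E\xi_j$. By Lemma 10,
$$\chi_j=|\bar\mu_j|^2+\ell^{-2}\sum_{t\in B_j}\{2\mathbb E\psi(X^t)-|\mu_t|^2\}\ge|\bar\mu_j|^2+\ell^{-2}\sum_{t\in B_j}\mathbb E\psi(X^t)\ge0.\tag{18}$$
This holds even if $B_j$ contains a change.

If $\ell=1$, no block contains a change. Otherwise, $J$ contains at most $2w/(m\wedge w)$ changes, so the blocks containing one cover a fraction at most $q/4$ of $J$. On every other block, $\mu_t=\bar\mu_j$. Averaging (9) and using (18) proves $\mathrm{FDP}_J(S)\le q/4+Q_1+Q_2$. In the sparse case, Lemma 9 gives $|\mathbb E\phi_2(X^t)|^2\le Q_2$ on each block without a change, so the same bound holds.

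**Step 2: Concentration of (10).** Write $\epsilon_t=\phi(X^t)-\mu_t$. The centered off-diagonal sum in (10) equals
$$\sum_{t\ne t'}\epsilon_t^\top\epsilon_{t'}+2\sum_t\epsilon_t^\top(\ell\bar\mu_j-\mu_t).$$
Its two parts are uncorrelated. By Lemma 10 and (18), its variance is at most
$$2\ell^2\Gamma^2+8\Gamma\Big(\ell^3|\bar\mu_j|^2+\sum_t|\mu_t|^2\Big)\le2\ell^2\Gamma^2+8\Gamma\ell^3\chi_j.$$
The variance of $2\sum_t\psi(X^t)$ is at most $32(\ell\Gamma^2+\Gamma\ell^2\chi_j)$. With $g=\Gamma/\ell$, we conclude that $\operatorname{Var}\xi_j\le C(g^2+g\chi_j)$.

The $\xi_j$ are independent Gaussian polynomials of degree four. Apply (F2) with $y=5L_w+\log(1/q)$, using $\max_j\chi_j\le NQ$. With probability at least $1-2e^{-y}$,
$$\begin{aligned}|\hat Q-Q|&\le\frac CN\Big\{\sqrt{yN(g^2+gQ)}+y^2\sqrt{g^2+gNQ}\Big\}\\&\le Q/2+C\Gamma\Big\{\sqrt{y/(\ell w)}+y^4/w\Big\}\\&\le Q/2+C\Gamma h_w.\end{aligned}$$
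By (7), $\Gamma_1h_w\le C/A^2$. Outside the sparse case, also $\Gamma_2h_w\le C/A$. This proves (16) for these statistics when $A$ is large.

**Step 3: Concentration of (11).** In the sparse case, (7) gives $d\log(pT)/\ell\le C\theta/A$. Apply (F1) and a union bound to the $p^2N$ entries of the vectors $(\hat\Sigma_{B_j}-\mathbb E\hat\Sigma_{B_j})u_a$. With probability at least $1-2e^{-y}$, all of them are at most $C\sqrt{\log(pT)/\ell}$ in absolute value.

The triangle inequality for $|\cdot|_{(2d+2)}$ then gives $|\hat Q_2^{1/2}-Q_2^{1/2}|\le C/\sqrt A$. Hence $|\hat Q_2-Q_2|\le Q_2/2+C/A$. In either case, the total failure probability is at most $4e^{-y}=4q\{w/(eT)\}^5$. ∎

### D.4 Proof of Lemma 12

The assumptions imply $k\log p/n\le n^{-1/2}\le1/A$.

**(a)** By (F1) and a union bound, $A_0$ can be chosen so that all columns $\Omega\mathbf e_a$ are feasible for their programs with probability at least $1-q/16$. On this event, $v=\tilde u_a-\Omega\mathbf e_a$ satisfies
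$$|v|_1\le2\sqrt{k+1}\,|v|,\qquad v^\top\hat\Sigma_1v\le2A_0\sqrt{\log p/n}\,|v|_1.$$
For large $A$, (F3) gives $v^\top\hat\Sigma_1v\ge|v|^2/(64M)$ for all such $v$, with probability at least $1-q/16$. Thus $|v|\le C\sqrt{k\log p/n}\le Cn^{-1/4}$.

Since $\Omega\in\mathcal M$, the projection (5) at most doubles the largest column error. Finally, $|r_a|\le M|u_a-\Omega\mathbf e_a|$.

**(b)** Condition on the first two parts. By (F1), each $\delta(v)=v^\top(\Sigma-\hat\Sigma_3)v$ with $v=u_a\pm u_b$ satisfies
$$\mathbb P(|\delta(v)|>x)\le2\exp\{-c'n(x^2\wedge x)\}.$$
As $n\ge A\log p$, all these variables lie in $[-1,1]$ with probability at least $1-q/16$.

For a smaller $c'$, we also have $\mathbb E[e^{c'n\delta(v)^2}1\{|\delta(v)|\le1\}]\le C$. By Markov's inequality, with total probability at least $1-q/8$,
$$\sum_{ab\in G}\sum_{v=u_a\pm u_b}e^{c'n\delta(v)^2}\le C|G|.$$
Jensen's inequality for the $2|S'|$ terms belonging to $S'$ proves (b) for all $S'$ at once.

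**(c)** The matrix $W$ depends only on the first three parts. Given these, the quantity in (c) has expectation at most $2M^2\|W\|_F^2/n_4$. Apply Markov's inequality and (13). ∎

### D.5 Proof of Lemma 13

All error terms below are uniform for fixed $(M,q)$ as $p\to\infty$. Recall that $n\ge\log^2p$. By Lemma 12(a), the entries of $U$ and $U\Sigma U$ differ from those of $\Omega$ by $O(n^{-1/4})$. Also, $r_a^\top\Omega r_b=O(n^{-1/2})$. The expansion used for (8) therefore gives
$$|\mathbb EZ_{ab}|=(1+o(1))\sqrt{n_2}\,|\rho_{ab}|+O(1),\qquad\operatorname{Var}Z_{ab}=1+\rho_{ab}^2+o(1).$$

Call a pair *weak* if $|\rho_{ab}|\le(q/2)\sqrt{\log p/n}$. For $1\le r\le p^{3/2}$, we have $\sqrt{\log p}\le z_r\le2\sqrt{\log p}$. Apply (F1) with $y=(1+q)^2z_r^2/2$. Its linear term is $O(y/\sqrt n)=O(1)$. For large $p$, each weak pair thus satisfies
$$\mathbb P(ab\in G_r)\le2(r/p^2)^{(1+q)^2}\le2rp^{-2-q}.$$
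By Markov's inequality and a union bound over powers of two, with probability $1-O(p^{-q}\log p)$ every $G_r$ contains at most $r/2$ weak pairs. So at most half of $G$ is weak.

Now let $r$ be the largest power of two not exceeding $\lceil(1-q)R\rceil$. Then $R/4\le r\le R$, so $z_r=z_R+o(1)$. Since $\sqrt{n_2/n}\ge1-2q$ for large $p$, each of the $R$ fixed edges has $|\mathbb EZ_{ab}|\ge(1+3q)z_R$. By Chebyshev's inequality, each belongs to $G_r$ with probability $1-o(1)$.

Markov's inequality shows that, with probability $1-o(1)$, at least $\lceil(1-q)R\rceil$ of these edges belong to $G_r$. On that event $\hat r\ge r$, and therefore $G\supset G_r$. ∎
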